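# OPTIMAL INTERMEDIATE NEWTON-KANTOROVICH METHODS FOR LARGE SYSTEMS WITH MANY TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system in $d$ unknowns that is an average of terms satisfying Kantorovich's Lipschitz condition with a common constant, and let $h<1/2$. Its derivative is known at the starting point, but afterwards only $k$ terms may be differentiated. In the Euclidean norm, for large $d$ and an explicit range of accuracies, we find the least number of evaluations needed by any adaptive randomized method, up to a constant factor independent of $h$, $k$ and $d$. The upper bound holds in every norm, with a loss of at most a factor $\ln d$ in one range of parameters. For fixed $h$ and in every norm, the intermediate Newton-Kantorovich method with a random splitting has, with high probability, ratio $O(\sqrt{\ln d/k})$ after a preliminary phase. In the Euclidean norm and for $k\le d$, no method using fewer than about $d/5$ evaluations improves the exponent $1/2$.

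**MSC 2020.** 65H10, 65J15, 65Y20, 60B20.

**Key words.** Intermediate Newton method, random splitting, semilocal convergence, normed space, lower bound.

## 1. INTRODUCTION

This paper deals with the cost of solving a system of $d\ge3$ equations in $d$ unknowns of the form

$$P(x)=\frac1m\sum_{j=1}^mP_j(x)=0.\tag{1}$$

Such systems come from quadrature rules, estimating equations and branching processes. Often $m$ is large, and differentiating all the terms costs far more than evaluating them.

Put $A_0=P'(x_0)$. The modified Newton method (MNM)

$$x_{n+1}=x_n-A_0^{-1}P(x_n)$$

never renews the derivative, whereas Newton's method renews all of it at each step. Given a splitting $P=F+G$, the intermediate Newton-Kantorovich method (INKM)

$$x_{n+1}=x_n-\big(F'(x_n)+G'(x_0)\big)^{-1}P(x_n)$$

renews one part. Argyros and Khattri [1], following Uko and Ossa [17], studied it as a compromise between speed and cost. Their analysis takes the splitting as given. We ask how to choose it, how much speed a given part of the derivative can buy, and whether another method could buy more.

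Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with open balls $U(x,r)$. We assume that the $P_j$ are differentiable on $U(x_0,1/M)$, that $A_0$ is invertible, and that for all $j$ and all $x,y$ in this ball

$$\|A_0^{-1}P(x_0)\|\le\eta,\qquad \|A_0^{-1}(P_j'(x)-P_j'(y))\|\le M\|x-y\|,\qquad 0<h=M\eta<\tfrac12.\tag{2}$$

For an integer $k\ge1$, set

$$\delta=\sqrt{1-2h},\quad q=1-\delta,\quad t^\star=\frac qM,\quad s=\frac k{\ln d},\quad \Gamma=\ln\Big(1+\frac\delta q(1+s)\Big).$$

Equation (1) has a unique solution $x^\star$ in $\overline U(x_0,t^\star)$, and (MNM) converges to it with ratio $q$.

A *$k$-term method* knows $m$, $x_0$, $A_0$, $M$, $\eta$ and the norm. It may select $k$ of the terms and use them, with their derivatives, without limit. Its only other information comes from *evaluations*, each of which returns $P_1(x),\dots,P_m(x)$ at one point. All choices are measurable and may be adaptive and random. Arithmetic is exact and free of charge. Let $n(\varepsilon)$ be the least number of evaluations with which some $k$-term method attains $\|x-x^\star\|\le\varepsilon t^\star$, with probability at least $1/2$, for every $m$ and every equation satisfying (2).

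Our main result is that, in the Euclidean norm,

$$1+n(\varepsilon)\asymp\frac{\ln(1/\varepsilon)}{\Gamma},\tag{3}$$

provided that $d$ is large and, for a fixed $\alpha\in(0,1)$,

$$\max\{\Gamma,\ln^3d\}\le\ln(1/\varepsilon)\le\Gamma\,\delta^2d^{1-\alpha}/k.\tag{4}$$

The constants in (3) depend only on $\alpha$. Some upper restriction in (4) is unavoidable, since $d+1$ evaluations recover the whole derivative by differences.

Formula (3) has three regimes.

- With $k\le\ln d$ terms, no method gains more than a constant factor over (MNM).
- For $\ln d\le k\le\delta^{-1}\ln d$, the number of evaluations is inversely proportional to $k$.
- Beyond that, the gain is logarithmic in $k$.

The upper bound in (3) holds in *every* norm once $\delta s$ exceeds an absolute constant. For smaller $\delta s$ and non-Euclidean norms we lose a factor of at most $\min\{\ln d,1/\delta\}$, and we do not know whether a loss is necessary.

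For fixed $h$, no new iteration is needed. In every norm, (INKM) with a random splitting has ratio $O(\sqrt{\ln d/k})$, with high probability, after $O(\ln(dk))$ steps of (MNM). In the Euclidean norm and in the range of Corollary 3.4(b), it is optimal even in the leading constant of the cost. The majorizing sequence of [1] cannot detect this speed, because the frozen part need not be small in norm.

The closest earlier results concern convex minimization in the Euclidean norm. Subsampled Newton methods [3, 14] and statistical preconditioning [6] give upper bounds of a similar form. Hessian averaging [12] has ratio $O(\sqrt{\ln(dn)/n})$ at step $n$, and [8] trades exact evaluations against reused samples. The lower bounds known to us concern other kinds of information: termwise access with a restricted class of algorithms [2], whole Hessians at intervals [18], or derivatives of contractions at every step [7]. Our lower bounds also yield optimality statements for Hessian averaging and statistical preconditioning (Remark 3.5).

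Section 2 gives the semilocal convergence analysis and Section 3 the lower bounds. Section 4 compares our estimate with that of [1] on an example. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

After multiplying (1) by $A_0^{-1}$ and rescaling the norm, we may assume in the proofs that $A_0=I$ and $M=1$. Put

$$T_j(x)=P_j'(x_0)-P_j'(x),\qquad T(x)=\frac1m\sum_jT_j(x).$$

Then $P'(x)=I-T(x)$, each $T_j$ is $1$-Lipschitz, and $\|T_j(x)\|\le\|x-x_0\|$. Since $h+q^2/2=q$, the map $x\mapsto x-P(x)$ is a $q$-contraction of $\overline U(x_0,q)$ into itself. Hence (MNM) has error at most $q^{n+1}$ after $n$ steps. By Kantorovich's theorem [10], the Newton iterates $z_i$ from $x_0$ stay in the same ball and satisfy

$$\|z_i-x^\star\|\le(2h)^{2^i}=(1-\delta^2)^{2^i}.\tag{5}$$

Throughout this section $j_1,\dots,j_k$ are independent uniform indices, drawn once, and $\widehat T=k^{-1}\sum_iT_{j_i}$. Our methods use only the mean $P(x)$ of each evaluation. By John's theorem there is a Euclidean norm with

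$$|v|_0\le\|v\|\le\sqrt d\,|v|_0.\tag{6}$$

We begin with two lemmas. The first uses the classical moment method. It shows that powers of a sample mean are small in every norm, even when the mean itself is not.

LEMMA 2.1. *Let $Z_1,\dots,Z_k$ be independent random matrices of order $d$ with $\mathbb EZ_i=0$ and $\|Z_i\|\le1$, and let $Z$ be their average. With probability at least $1-1/d$,*

$$\|Z^p\|\le d^3\Big(7.5\sqrt{\ln d/k}\Big)^p\qquad(p\ge0).$$

*Proof.* Put $\ell=\lceil6\ln d\rceil$, so that $\ell\le7\ln d$ and $\ell\le d^2$. If $\ell>k$, the claim follows from $\|Z\|\le1$. Otherwise let $1\le p\le\ell$. The Hilbert-Schmidt norm associated with (6) satisfies $d^{-1/2}\|S\|\le|S|_{HS}\le d\|S\|$. We have

$$k^{2p}\,\mathbb E|Z^p|_{HS}^2=\sum_{i_1,\dots,i_{2p}}\mathbb E\langle Z_{i_1}\cdots Z_{i_p},\,Z_{i_{p+1}}\cdots Z_{i_{2p}}\rangle_{HS}.$$

A term vanishes if some index occurs exactly once. The other terms involve at most $p$ distinct indices, so there are at most $\binom kpp^{2p}\le(ekp)^p$ of them. Each is at most $d^2$. Therefore

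$$\mathbb E\|Z^p\|^2\le d^3(e\ell/k)^p.$$

By Markov's inequality and a union bound, with probability at least $1-1/d$ we have $\|Z^p\|\le d^3(e\ell/k)^{p/2}$ for all $p\le\ell$. Since $d^3\le e^{\ell/2}$, this gives $\|Z^\ell\|\le(e\sqrt{\ell/k})^\ell$. For general $p$, divide $p$ by $\ell$ with remainder and use $e\sqrt7<7.5$. □

The second lemma treats the linear systems that arise when $h$ is near $1/2$. Case 1 of its proof applies the variance reduction estimate of [9] in a mean-square Lyapunov norm, which the method need not know. Case 3 combines the shifted preconditioner of [6] with the extragradient correction of [15].

LEMMA 2.2. *There are absolute constants $C_0,C_1$ with the following property. Let $q\ge1/2$, $\delta\ge1/d$, $k\le d$ and $s\ge2C_0$. Put $\vartheta_0=\exp(-C_1\ln^2d)$. Put $\Gamma'=\Gamma$ if the norm is Euclidean or $\delta s\ge C_0$, and $\Gamma'=\Gamma/\ln d$ otherwise.*

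*There is a procedure, using the matrices $T_{j_i}(x)$ and products of $P'(x)$ with vectors, such that for each fixed $z\in\overline U(x_0,q)$ the following holds with probability at least $1-d^{-3}$. For all $x\in\overline U(z,\vartheta_0)$, all $r\in\mathbb R^d$ and all $0<\vartheta\le\vartheta_0$, it computes $P'(x)^{-1}r$ with relative error at most $\vartheta$, using at most $C\ln(1/\vartheta)/\Gamma'$ products.*

*Proof.* First let $x=z$. Omit the argument and write $J_j=I-T_j$, $J=I-T$ and $\widehat J=I-\widehat T$. In each of three cases we construct a *cycle* that updates an approximate solution $v$ of $Jv=r$ and multiplies its error by a matrix $K$. The procedure starts from $v=0$ and repeats the same cycle.

*Case 1: $\delta s\ge C_0$.* Let $q_1=1-\delta/2$. With independent uniform indices $i_1,i_2,\dots$, define a Euclidean norm by

$$|u|^2=\sum_{t\ge0}q_1^{-2t}\,\mathbb E|T_{i_t}\cdots T_{i_1}u|_0^2.$$

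Then $\|u\|^2/d\le|u|^2\le2\|u\|^2/\delta$, and $\mathbb E|T_ju|^2\le q_1^2|u|^2$ for uniform $j$. In the corresponding inner product, the quadratic form $\mathcal E(u)=\langle u,Ju\rangle$ therefore satisfies

$$\frac\delta2|u|^2\le\mathcal E(u)\le2|u|^2,\qquad \mathbb E|J_ju|^2\le2\mathcal E(u).\tag{7}$$

Take $\ell=\lceil\ln d\rceil$ disjoint batches from the sample, each of length $b=\lfloor k/\ell\rfloor\ge s/4$. Put $\lambda=(\delta b)^{-1/2}$, which is at most $1/4$ if $C_0$ is large. For a batch $i_1,\dots,i_b$, compute

$$y_0=0,\qquad y_t=y_{t-1}-\lambda\big(J_{i_t}y_{t-1}-(r-Jv)\big),$$

and add $\bar y=b^{-1}\sum_{t<b}y_t$ to $v$. This takes one product with $J$. A cycle runs through the $\ell$ batches.

Let $u=J^{-1}r-v$ and $w_t=y_t-u$. Then

$$w_t=w_{t-1}-\lambda\big(J_{i_t}w_{t-1}+(J_{i_t}-J)u\big).$$

For fixed $u$, (7) gives

$$\mathbb E|w_t|^2\le\mathbb E|w_{t-1}|^2-(2\lambda-4\lambda^2)\,\mathbb E\,\mathcal E(w_{t-1})+4\lambda^2\mathcal E(u).$$

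Summing over $t$ and using the convexity of $\mathcal E$, we get

$$\mathbb E\,\mathcal E(u-\bar y)\le\Big(\frac2{\delta b\lambda}+4\lambda\Big)\mathcal E(u)=6\lambda\,\mathcal E(u).$$

The batches are independent, so $\mathbb E\,\mathcal E(Ku)\le(6\lambda)^\ell\mathcal E(u)$. Sum this over an $\mathcal E$-orthonormal basis and compare norms:

$$\mathbb E\|K\|^2\le\frac{8d^2}{\delta^2}(6\lambda)^\ell\le8d^4(6\lambda)^\ell.$$

With probability at least $1-d^{-3}$, we thus have $\|K\|^2\le(48e^7\lambda)^\ell$. For large $C_0$ this implies

$$\|K\|\le\theta:=(\delta b)^{-\ell/8}\le d^{-3}.\tag{8}$$

In the remaining cases put $\mu=C_0/s$, so that $\delta<\mu\le1/2$.

*Case 2: $\delta s<C_0$ and the norm is not Euclidean.* Put $R=(I-(1-\mu)T)^{-1}$. Apply Case 1 to the matrices $(1-\mu)T_j$, with $\mu$ in place of $\delta$. One such cycle, started from zero, applies $(I-K_0)R$ to a vector, where $\|K_0\|\le d^{-3}$ by (8). Add $(I-K_0)R(r-Jv)$ to $v$. Since $I-RJ=\mu RT$, we obtain $K=\mu RT+K_0RJ$. Hence

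$$\|K\|\le\frac{\mu q}{\delta+\mu q}+2d^{-3}\le\theta:=1-\frac\delta{4\mu}.$$

This cycle takes at most $\ell+1$ products.

*Case 3: $\delta s<C_0$ and the norm is Euclidean.* Put

$$H=\mu I+\tfrac12(J+J^{\mathsf T}),\qquad S=\mu I+\tfrac12(\widehat J+\widehat J^{\mathsf T}),\qquad Y_i=H^{-1/2}(J_{j_i}-J)H^{-1/2}.$$

Both $J_j^{\mathsf T}J_j$ and $J_jJ_j^{\mathsf T}$ are at most $J_j+J_j^{\mathsf T}$. Consequently $\|Y_i\|$, $\|\mathbb EY_i^{\mathsf T}Y_i\|$ and $\|\mathbb EY_iY_i^{\mathsf T}\|$ are all at most $a=2/\mu$. For independent centered matrices with these bounds, the matrix Bernstein inequality [16, Theorem 1.6] states that

$$\Pr\Big(\Big\|\sum_{i=1}^kY_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{ka+at/3}\Big).$$

For $t=k/4$ and large $C_0$, the right side is at most $d^{-3}$. Outside this event,

$$\tfrac34H\preceq S\preceq\tfrac54H,\qquad \|S^{-1/2}(\widehat J-J)S^{-1/2}\|\le\tfrac13.\tag{9}$$

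The cycle takes two products:

$$v'=v+(S+\widehat J)^{-1}(r-Jv),\qquad v^+=v+S^{-1}(r-Jv').$$

Let $u,u',u^+$ be the errors of $v,v',v^+$, and write $|u|_S^2=\langle u,Su\rangle$. Direct calculation gives

$$u^+-u'=S^{-1}(J-\widehat J)(u-u'),$$

$$|u^+|_S^2=|u|_S^2-2\langle u',Ju'\rangle+|u^+-u'|_S^2-|u-u'|_S^2.$$

By (9) and $\langle u',Ju'\rangle\ge\delta\|u'\|^2$, we have $\langle u',Ju'\rangle\ge\frac{2\delta}{5\mu}|u'|_S^2$. Therefore

$$|u^+|_S^2\le|u|_S^2-\frac{4\delta}{5\mu}\big(|u'|_S^2+|u-u'|_S^2\big)\le\Big(1-\frac{2\delta}{5\mu}\Big)|u|_S^2.$$

Thus $|K|_S\le\theta:=1-\delta/(5\mu)$.

*Conclusion.* In each case a cycle of $\ell'$ products contracts by $\theta$, in a norm equivalent to the given one within a factor $Cd$. Since $\Gamma\le\ln(1+4\delta s)$, we have

$$\ln(1/\theta)\ge c\,\ell'\,\Gamma',\qquad \exp(-C\ln^2d)\le\theta\le1-c/d.$$

Now let $x$ vary in $U(x_0,1)$, where $\|T_j(x)\|\le1$. The error matrix of one batch, the matrix $R$, and the inverses in Case 3 all have norm and Lipschitz constant at most $d^C$. A cycle combines $O(\ln d)$ of them, so $K$ is $\exp(C\ln^2d)$-Lipschitz in $x$. If $C_1$ is large, the cycle at any $x\in\overline U(z,\vartheta_0)$ therefore contracts by $\sqrt\theta$ in the norm used at $z$. Repeating it $\lceil2\ln(Cd/\vartheta)/\ln(1/\theta)\rceil$ times proves the lemma. □

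We can now prove the two convergence theorems. The first concerns (INKM) itself.

THEOREM 2.3. *Assume (2) in any norm, and suppose that*

$$\rho:=30\,\frac q\delta\sqrt{\frac{\ln d}k}\le\frac12.$$

*Perform $n_0=\lceil\ln(d^6k/\delta)/\ln(1/q)\rceil$ steps of (MNM). Continue with (INKM) for*

$$F=\frac1k\sum_{i=1}^kP_{j_i},\qquad G=P-F,$$

*keeping $G'$ frozen at the original point $x_0$. With probability at least $1-1/d$, all iterates are well defined and*

$$\|x_n-x^\star\|\le t^\star\rho^{\,n-n_0}\qquad(n\ge n_0).$$

*Proof.* The operator of (INKM) is $A(x)=I-\widehat T(x)$. Put $J=P'(x^\star)$ and $Z=J^{-1}(\widehat T(x^\star)-T(x^\star))$. The matrix $Z$ is an average of independent centered matrices of norm at most $2q/\delta$. By Lemma 2.1, with the stated probability, the norm

$$\|u\|_*=\sup_{p\ge0}(2/\rho)^p\|Z^pu\|$$

satisfies $\|u\|\le\|u\|_*\le d^3\|u\|$ and $\|Z\|_*\le\rho/2$. Since $A(x^\star)=J(I-Z)$, the matrix

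$$K=I-A(x^\star)^{-1}J=-(I-Z)^{-1}Z$$

has $\|K\|_*\le2\rho/3$.

Let $u=x-x^\star$ with $\|u\|\le\delta/2$. Then $\|A(x)^{-1}\|\le2/\delta$, and the next error $u^+$ satisfies

$$u^+-Ku=\big(A(x^\star)^{-1}-A(x)^{-1}\big)Ju+A(x)^{-1}\big(Ju-P(x)\big).$$

The right side has norm at most $5\|u\|^2/\delta^2$. Hence $\|u\|_*\le r:=\rho\delta^2/(16d^3)$ implies

$$\|u^+\|_*\le\Big(\frac23+\frac5{16}\Big)\rho\|u\|_*\le\rho\|u\|_*.$$

The choice of $n_0$ gives $\|x_{n_0}-x^\star\|_*\le d^3q^{n_0+1}\le\min\{r,q\}$. Induction completes the proof. □

THEOREM 2.4. *Assume (2) in any norm. Let $d$ exceed an absolute constant, and let $k\le d$, $\delta\ge1/d$ and $0<\varepsilon<1$. Put $\omega=1$ if the norm is Euclidean or $\delta s\ge C_0$, and $\omega=\min\{\ln d,1/\delta\}$ otherwise. Then a $k$-term method attains error $\varepsilon t^\star$, with probability at least $1-1/d$, using at most*

$$C\omega\Big(1+\frac{\ln^3d+\ln(1/\varepsilon)}\Gamma\Big)$$

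*evaluations.*

*Proof.* Note that

$$\Gamma\le(1+s)\ln(1/q),\qquad \Gamma\le\ln(1/q)+\ln(1+s).$$

If $s$ is below a suitable absolute constant, (MNM) suffices by the first inequality. If $s$ is above it and $q\le1/2$, Theorem 2.3 suffices: the second inequality gives $\ln(1/\rho)\ge\Gamma/4$ and $n_0\le1+C\ln^2d/\Gamma$.

We may therefore assume the hypotheses of Lemma 2.2. When $\delta s<C_0$, we have $\Gamma\le C$, so (MNM) gives the bound with the factor $1/\delta$. It remains to obtain the count $C(\ln^3d+\ln(1/\varepsilon))/\Gamma'$.

We run Newton's method and solve its linear systems by Lemma 2.2. Each product $P'(x)v$ is replaced by $(P(x+tv)-P(x))/t$. This costs one evaluation and has error at most $t\|v\|^2/2$. The procedure consists of a predetermined number of bounded linear operations, so we can take $t$ small enough that its error bound at most doubles.

On $\overline U(x_0,1-\delta/2)$ we have $\|P\|\le3$, $\|P'\|\le2$ and $\|(P')^{-1}\|\le2d$. There the Newton map is $17d^2$-Lipschitz and its steps have length at most $6d$. By (5), $\|z_N-x^\star\|\le\vartheta_0/2$ for some $N\le C\ln d$.

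Apply Lemma 2.2 at the nonrandom points $z_0,\dots,z_{N-1},x^\star$. The total failure probability is at most $1/d$. Compute the first $N$ steps with absolute error at most $(17d^2)^{-N}\vartheta_0/2$. By induction, the $i$th computed point is within $\vartheta_0/2$ of $z_i$, so the lemma applies to it. This phase takes at most $C\ln^3d/\Gamma'$ evaluations.

Afterwards, if the current error bound is $a\le\vartheta_0$, solve the Newton system with relative error of order $a$. The next error is at most $(d+C)a^2\le a^{3/2}$, at a cost of $C\ln(1/a)/\Gamma'$. These costs grow geometrically, so their sum is at most $C(\ln^2d+\ln(1/\varepsilon))/\Gamma'$. □

## 3. LOWER BOUNDS FOR ALL METHODS

In this section the norm is Euclidean and is written $|\cdot|$. The first lemma places a linear problem inside the class (2).

LEMMA 3.1. *Let $Q_1,\dots,Q_m$ be matrices of order $d-1$ with $|Q_j|\le1$, let $Q$ be their mean, and let $f$ be a unit vector. Put $\beta=h\delta^2/4$, $a=\sqrt{h^2-\beta^2}$, and*

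$$P_j(t,u)=\Big(t-a-\tfrac12(t^2-|u|^2),\ \ u-tQ_ju-\beta f\Big).$$

*Then (2) holds with $x_0=0$, $M=1$ and $\eta=h$. The first coordinate $\tau$ of $x^\star$ satisfies $\tau\ge7q/8$ and $(1-\tau)/\tau\le2\delta/q$. Moreover,*

$$|(t,u)-x^\star|\ge\tfrac12|(I-\tau Q)u-\beta f|.\tag{10}$$

*Proof.* We have $P_j'(0)=I$ and $|P(0)|=h$. The second derivative of $-P_j$ sends the pair $(t,u),(t',u')$ to $(tt'-\langle u,u'\rangle,\ Q_j(tu'+t'u))$. The squared norm of this vector is at most

$$t^2t'^2+\langle u,u'\rangle^2+t^2|u'|^2+t'^2|u|^2\le(t^2+|u|^2)(t'^2+|u'|^2).$$

This proves (2). Write $x^\star=(\tau,u^\star)$. Then $|\tau|\le q$ and $(I-\tau Q)u^\star=\beta f$, which gives (10) and $|u^\star|\le\beta/\delta$. The first equation yields

$$(1-\tau)^2=1-2a+|u^\star|^2\le\delta^2+\frac{2\beta^2}h+\frac{\beta^2}{\delta^2}\le\delta^2\Big(1+\frac h4\Big).$$

Thus $1-\tau\le\delta(1+h/8)$. Both bounds on $\tau$ follow because $h\le q$. □

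Hiding a linear problem by a rotation is classical [13], and conditioning a random matrix on adaptive queries is used in [4]. We need the following version.

LEMMA 3.2. *Let $V$ be a uniformly distributed orthogonal matrix of order $D$, let $f$ be a fixed unit vector, and let $0<\xi\le1/4$. A procedure adaptively requests at most $n\le D/2$ products with $V$ or $V^{\mathsf T}$. With probability at least $1-\exp(7n-\xi^2D/16)$,*

$$|f-v+\gamma Vv|\ge\frac{\gamma^ne^{-4\xi n}}{n+1}$$

*for all $\gamma\in(0,1]$ and all $v$ in the span of the vectors submitted to $V$.*

*Proof.* By orthogonalizing and adding queries, we may suppose that the procedure produces orthonormal vectors $v_1,\dots,v_n$ and their images $w_i=Vv_i$. At step $i$ it chooses one of $v_i,w_i$. The other, which we call $a_i$, is conditionally uniform on the unit sphere of a subspace of dimension $D-i+1$.

Let $L_i$ be the span of $f$, the earlier pairs, and the vector chosen at step $i$. Write $a_i=g_i+\tilde a_i$ with $g_i\in L_i$ and $\tilde a_i\perp L_i$. We first bound the norm of the matrix with columns $g_i$.

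Build orthonormal vectors $\phi_1,\phi_2,\dots$ step by step, so that the first $\dim L_i\le2i$ of them span $L_i$. For fixed unit vectors $x\in\mathbb R^{2n}$ and $z\in\mathbb R^n$, put

$$\Sigma=\sum_iz_i\Big\langle a_i,\sum_{l\le\dim L_i}x_l\phi_l\Big\rangle.$$

A uniform unit vector $a$ in dimension $p$ satisfies $\mathbb Ee^{\langle a,y\rangle}\le e^{|y|^2/(2p)}$. Successive conditioning gives $\mathbb Ee^{t\Sigma}\le e^{t^2/D}$, and hence $\Pr(\Sigma>\xi/2)\le e^{-\xi^2D/16}$. Take a union bound over $1/4$-nets of the two spheres, which contain at most $9^{3n}\le e^{7n}$ pairs. With the stated probability, the matrix has norm at most $\xi$. Assume this, so that $|\tilde a_i|\ge1-\xi$.

Fix $\gamma$. Put $y_0=f$, and obtain $y_i$ from $y_{i-1}$ by adding the multiple of $\tilde a_i$ that makes $y_i\perp v_i-\gamma w_i$. Since $\tilde a_i\perp L_i$, the earlier orthogonality relations persist and $\langle y_i,f\rangle=1$. We claim that

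$$\sum_{l\le i}\langle y_i,a_l\rangle^2\le\sum_{l\le i}\langle y_i,w_l\rangle^2\le\gamma^{-2}|y_{i-1}|^2.$$

The first inequality follows from $\langle y_i,v_l\rangle=\gamma\langle y_i,w_l\rangle$. For the second, $L_i$ contains either all of $v_1,\dots,v_i$ or all of $w_1,\dots,w_i$. Against that orthonormal family we can replace $y_i$ by $y_{i-1}$ and use Bessel's inequality.

The vectors $f,\tilde a_1,\dots,\tilde a_n$ are orthogonal. Therefore

$$(1-\xi)|y_i-f|\le\Big(\sum_{l\le i}\langle y_i,\tilde a_l\rangle^2\Big)^{1/2}\le\gamma^{-1}|y_{i-1}|+\xi|y_i|.$$

It follows that $(1-2\xi)|y_i|\le1+\gamma^{-1}|y_{i-1}|$, and so $|y_n|\le(n+1)\gamma^{-n}e^{4\xi n}$. Finally, $\langle y_n,f-v+\gamma Vv\rangle=1$ for every $v$ in the span of the $v_i$. □

THEOREM 3.3. *Let $0<h<1/2$, and consider any $k$-term method that outputs $x$ after $n$ evaluations. In each of the following cases there is an equation satisfying (2) in the Euclidean norm for which the stated bound holds with probability greater than $1/2$.*

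*(a) If $0<\alpha<1$, $d\ge d_0(\alpha)$ and $n+\ln d\le10^{-4}\delta^2d^{1-\alpha}/k$, then*

$$|x-x^\star|\ge\frac{t^\star}d\exp\Big(-\frac{18(n+1)\Gamma}\alpha\Big).$$

*This remains true if an evaluation may instead return all the products $P_j'(y)v$, or all the products $P_j'(y)^{\mathsf T}v$.*

*(b) If $d$ exceeds an absolute constant, $k\le d$ and $n+1\le d/5$, then*

$$|x-x^\star|\ge\frac{t^\star\delta^2}{16}\Big(\frac q{40\sqrt k}\Big)^{n+1}.$$

*Proof.* By rescaling, take $M=1$. We use Lemma 3.1 with random matrices $Q_j$. By Fubini's theorem it suffices to show, for fixed random choices of the method, that the equation is admissible and the bound holds with probability at least $3/4$. Write the output as $(t,u)$.

(a) We arrange that every selection of $k$ terms leaves some block of unknowns hidden. Put $r=\lfloor\alpha\ln d/\ln4\rfloor$, so that $r\ge\frac\alpha2\ln d$ for large $d$. Divide $m=2r\lceil k/r\rceil$ indices into groups of size $2r$. Let $\mathcal B$ be the family of all $r$-element sets contained in one group. Then

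$$N:=|\mathcal B|\le kd^\alpha,\qquad p:=\frac rm\ge\frac\alpha{4(1+s)}.$$

Any $k$ indices meet some group at most $r$ times, and therefore miss some $B\in\mathcal B$.

Assign to each $B$ a block of $D=\lfloor(d-1)/N\rfloor\ge d^{1-\alpha}/(2k)$ coordinates, a unit vector $f_B$, and an independent uniform orthogonal matrix $V_B$. On this block put

$$f=N^{-1/2}f_B,\qquad Q_j=\begin{cases}V_B,&j\in B,\\ I,&j\notin B.\end{cases}$$

On unused coordinates put $f=0$ and $Q_j=0$.

Fix $B$ and condition on the matrices of the other blocks. Until the method selects an index in $B$, it sees $V_B$ only through at most $2n$ products with $V_B$ or $V_B^{\mathsf T}$. If it finishes without selecting one, add the product $V_Bu_B$. Lemma 3.2, with $2n+1$ products and $\xi=\delta/4$, fails with probability at most $e^7d^{-19}$. Since $N\le d$, its conclusion holds for all blocks with probability at least $3/4$.

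Now take a set $B$ missed by the selected indices. On its block $Q=(1-p)I+pV_B$, so $I-\tau Q$ is a positive multiple of $I-\gamma V_B$, where

$$\frac1\gamma=1+\frac{1-\tau}{\tau p}\le1+\frac8\alpha\cdot\frac\delta q(1+s)\le e^{8\Gamma/\alpha}.$$

The dependence of $\tau$ on $V_B$ is harmless, because Lemma 3.2 is uniform in $\gamma$. By (10) and $\delta\le\Gamma$,

$$|x-x^\star|\ge\frac\beta{4(n+1)\sqrt N}\exp\Big(-\frac{9(2n+1)\Gamma}\alpha\Big).$$

The prefactor is at least $q/d$, by $\beta\ge q\delta^2/8$ and the hypothesis on $n$.

(b) Let $m=2k$, $D=d-1$, and $Q_j=(G_j+G_j^{\mathsf T})/(4\sqrt{2D})$, where the $G_j$ have independent standard normal entries. The bound $\Pr(|G_j|>2\sqrt D+t)\le e^{-t^2/2}$ of [5, Theorem II.13] shows that all $|Q_j|\le1$, except with probability $2ke^{-D/3}$.

Add $u$ as a last query, and orthonormalize the queries to obtain $v_1,\dots,v_{n+1}$, padding if necessary. Put

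$$L_i=\operatorname{span}(f,v_1,\dots,v_i,Qv_1,\dots,Qv_{i-1}),\qquad\dim L_i\le D/2.$$

At query $i$, at least $k$ terms are unselected. Given the past, the compressions of their matrices to $\{v_1,\dots,v_{i-1}\}^\perp$ are independent and retain their Gaussian laws, by rotation invariance. Thus the projection of $Qv_i$ on $L_i^\perp$ is a known vector plus an isotropic Gaussian vector. Its variance is at least $1/(64kD)$ per coordinate. A shift cannot increase the Gaussian measure of a centered ball, so the chi-square tail bound gives

$$\operatorname{dist}(Qv_i,L_i)\ge\frac1{16\sqrt k}\qquad(i\le n+1),$$

except with probability $de^{-cD}$.

Let $w_i=(I-\tau Q)v_i$ and $W_i=\operatorname{span}(w_1,\dots,w_i)$. Computing the area spanned by $f$ and $w_i$ modulo $W_{i-1}$ in two ways, we find

$$\frac{\operatorname{dist}(f,W_i)}{\operatorname{dist}(f,W_{i-1})}=\frac{\operatorname{dist}(w_i,W_{i-1}+\mathbb Rf)}{\operatorname{dist}(w_i,W_{i-1})}\ge\frac{\operatorname{dist}(w_i,L_i)}2\ge\frac\tau{32\sqrt k}.\tag{11}$$

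Since $(I-\tau Q)u\in W_{n+1}$ and $\tau\ge7q/8$, the claim follows from (10). □

COROLLARY 3.4. *Let the norm be Euclidean.*

*(a) If $0<\alpha<1$, $d$ is large in terms of $\alpha$, and (4) holds, then*

$$c\alpha\,\frac{\ln(1/\varepsilon)}\Gamma\le1+n(\varepsilon)\le C\,\frac{\ln(1/\varepsilon)}\Gamma.$$

*(b) Fix $h$. Let $d\to\infty$ with $k\le d$, $\ln k/\ln\ln d\to\infty$ and $\ln^3d\le\ln(1/\varepsilon)\le d$. Then*

$$n(\varepsilon)=(2+o(1))\frac{\ln(1/\varepsilon)}{\ln k},$$

*and the method of Theorem 2.3 attains this count.*

*Proof.* (a) Condition (4) gives $R:=\delta^2d^{1-\alpha}/k\ge\ln(1/\varepsilon)/\Gamma\ge1$. In particular $k\le d$ and $\delta\ge1/d$, so Theorem 2.4 gives the upper bound. If $n(\varepsilon)\ge R$, the lower bound is immediate. Otherwise Theorem 3.3(a) applies with $\alpha/2$ and gives

$$36\,(1+n(\varepsilon))\,\Gamma\ge\alpha\big(\ln(1/\varepsilon)-\ln d\big).$$

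(b) In Theorem 2.3 we have $\ln(1/\rho)=(\frac12+o(1))\ln k$, and $n_0=O(\ln d)$ is negligible. The resulting count is $o(d)$, so Theorem 3.3(b) applies and matches it. □

REMARK 3.5. Both constructions also apply to minimizing an average of convex quadratics $\frac12\langle u,H_ju\rangle-\langle f,u\rangle$ from $n$ exact gradients and the Hessians of $k$ terms.

First take $H_j=I-Q_j/2$ in part (b), with $k=n\le d/5-1$ and $d$ large. These Hessians lie between $I/2$ and $3I/2$. By (11), every method has, on some such problem, error at least $\frac12(64\sqrt n)^{-n-1}$ with probability greater than $1/2$. In this range the ratio of Hessian averaging [12] is therefore optimal up to its logarithmic factor.

Next, under the hypotheses of part (a), take $H_j=I-\frac q2(Q_j+Q_j^{\mathsf T})$, so that $\delta I\preceq H_j\preceq2I$. On a hidden block the mean Hessian is a multiple of $(I-\gamma V_B)(I-\gamma V_B^{\mathsf T})$, where $\gamma\in(0,1)$ solves $(1-\gamma)^2/\gamma=2\delta/(qp)$. Apply Lemma 3.2, with $2n+2$ products, to multiples of $(I-\gamma V_B^{\mathsf T})u_B$. The relative error is then at least

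$$d^{-1}\exp\Big(-\frac{C(n+1)}\alpha\ln\big(1+\sqrt{\delta(1+s)/q}\,\big)\Big).$$

For $q\ge1/2$ and $2C_0\le s\le1/\delta$, this means a cost of order $\sqrt{\ln d/(\delta k)}$ gradients per digit. By (9), conjugate gradients preconditioned by $S$ attain that cost. So statistical preconditioning [6] is optimal for quadratics in this range, including the factor $\ln d$.

## 4. AN EXAMPLE

We close with an equation for which Theorem 2.3 gives a ratio tending to zero, while the majorant of [1] gives a ratio bounded below for every splitting with the same number of terms.

Equip $\mathbb R^d$ with the maximum norm and consider the quadratic terms, of the kind met in multitype branching processes,

$$P_j(x)_i=x_i-b_i-\tfrac12x_{f(i,j)}x_{g(i,j)},\qquad\|b\|=0.32,\qquad m=\lfloor d/2\rfloor.$$

The index maps $f,g$ are arbitrary, except that the $2m$ indices $f(1,j),g(1,j)$ are distinct. Conditions (2) hold with $x_0=0$, $A_0=I$ and $M=1$. Thus

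$$h=\eta=0.32,\qquad\delta=0.6,\qquad q=0.4.$$

Let $F=\sum_jc_jP_j$ have at most $k\le m/2$ nonzero weights, and put $G=P-F$. The analysis in [1] uses a constant $L_0$ with $\|G'(x)-G'(0)\|\le L_0\|x\|$. Taking $x$ proportional to $(1,\dots,1)$ and looking at the first row gives

$$L_0\ge\sum_j\Big|\frac1m-c_j\Big|\ge1-\frac km\ge\frac12.$$

Whenever the majorizing sequence of [1] converges, its successive increments eventually have ratio at least $L_0\eta\ge0.16$, whatever the weights.

Theorem 2.3 gives $\rho=20\sqrt{\ln d/k}$. For large $d$ and $k=\lceil\ln^3d\rceil$, after $O(\ln d)$ preliminary steps, (INKM) therefore has ratio at most $20/\ln d$ with probability at least $1-1/d$. The fraction of terms it differentiates tends to zero. We have not tried to optimize the numerical constants.
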